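# Dominant Z-Eigenpairs of Correlated Gaussian Kronecker Products and the Trade-off Between Correlation and Time in Tensor Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order alignment methods such as TAME look for a matching in a dominant eigenvector of a tensor Kronecker product. We study what this eigenvector contains, and what it costs to compute, for two symmetric Gaussian tensors of fixed order $k\ge3$ and dimension $n$ that have correlation $\rho$ after an unknown rotation. Once $\rho$ exceeds a constant multiple of $n^{-(k-2)/2}$, the dominant Z-eigenvector approximates the rotation up to sign. At correlations of smaller order, no estimator correlates with a uniformly random rotation. Put $D=\rho^{-4/(k-2)}$. For every known $\rho$ above the threshold, we give a randomized algorithm that approximates the rotation with high probability in time $\exp(O(D\log^2 n))$. The time is $n^{O(D)}$ when $D$ is at most a small multiple of $n/\log n$. We also prove that polynomials of degree $o(D)$ cannot detect the correlation. The algorithm therefore matches the low-degree prediction, up to logarithms in the exponent, all the way to the statistical threshold.

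## 1. Introduction

The Kronecker product $B\otimes A$ of two $k$-mode tensors scores every way of matching the indices of $A$ to those of $B$. The network alignment algorithm TAME [18] relaxes the set of matchings to the unit sphere and runs the tensor power method on this product. Colley, Nassar, and Gleich [4] observed that its iterates have low rank. They explained this by a theorem stating that the dominant Z-eigenpair of $B\otimes A$ is the product of those of $A$ and $B$. But a rank-one matrix only orders the two index sets. This raises the question of when the eigenvector holds an alignment, and whether it can then be computed.

The decoupling theorem is correct when one factor is nonnegative, which covers the applications in [4]. It is false for signed tensors. Let $A$ be the $2\times2\times2$ tensor of the cubic $x_1^3-3x_1x_2^2$. Its dominant eigenvalue is $1$, yet $A\otimes A$ takes the value $\sqrt2$ at the unit matrix $I/\sqrt2$. The proof in [4] bounds the terms of a signed sum inside an absolute value. Both the nonnegative case and such failures are known in quantum information [10, 28]. For alignment the failure is useful, since the matrix that beats the product is the matching of $A$ with itself.

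We study this effect for two Gaussian tensors that have correlation $\rho$ after an unknown rotation. The ratio of the dominant eigenvalue of $B\otimes A$ to the product of the individual ones turns out to have order $1+\rho n^{(k-2)/2}$. Decoupling thus fails by a large factor exactly when the rotation can be recovered. Our main result concerns the cost of recovery. For triangles, that is $k=3$, it reads as follows.

| Correlation | Time to recover the rotation | Lower bound |
|---|---|---|
| $\rho\ge C(\log n/n)^{1/4}$ | $n^{O(\rho^{-4})}$ | no test of degree $o(\rho^{-4})$ |
| $\rho\ge Cn^{-1/2}$ | $\exp(O(\rho^{-4}\log^2n))$ | no test of degree $o(\rho^{-4})$ |
| $\rho=o(n^{-1/2})$ | | impossible for any estimator |

The closest algorithmic work is that of Chizewer, Everett, Mithal, and Qiao [3]. They use the higher-order SVD for exact and approximate orthogonal isomorphism of random tensors, with a separate rotation in each mode. Our concern is the regime in which the noise exceeds the signal by a power of $n$. For matrices and permutations, Ding and Li [6] handle any constant correlation. Their method starts from guessed pairs of vertices, whereas guessing the image of one vector under a rotation takes exponentially many trials.

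Our starting point is that $B\otimes A$ is a spiked tensor [19] in dimension $n^2$. We use the Kikuchi hierarchy [26] in the bosonic form of Hastings [9], with the usual squaring step for odd order [9, 11]. Sharp trade-offs are known for tensor PCA and related problems [12, 15, 22]; see also [1]. Those results assume independent noise entries, while $B\otimes A$ has $n^{2k}$ entries built from $O(n^k)$ random numbers. We handle this dependence with the Haagerup–Thorbjørnsen inequality and two restrictions of the lifted space.

After preliminaries (§2), we make three contributions:

1. the dominant eigenpair of a correlated Gaussian Kronecker product (§3);
2. an algorithm for every $k\ge3$ and every correlation above the statistical threshold (§4);
3. matching statistical and low-degree lower bounds (§5).

## 2. Definitions & Preliminaries

### 2.1 Tensor notation and tensor eigenvectors

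Fix $k\ge3$. Constants $c,C$ and implied constants depend only on $k$, and $n$ is sufficiently large. We also regard a $k$-mode tensor as a vector in $(\mathbb R^n)^{\otimes k}$. Let $\Pi$ be the orthogonal projection onto the space $\mathcal S$ of symmetric tensors.

The spectral norm $\|U\|$ is the maximum of $U(x_1,\dots,x_k)$ over unit vectors. For symmetric $U$ it equals the maximum of $|Ux^k|$ over unit $x$. A maximizer is a *dominant Z-eigenvector*, and it satisfies $Ux^{k-1}=\pm\|U\|x$.

We identify an $n\times n$ matrix $X$ with $\operatorname{vec}(X)$, so unit matrices have Frobenius norm one. The Kronecker product $T=B\otimes A$ is the form
$$T(X_1,\dots,X_k)=A^{\mathsf T}(X_1\otimes\cdots\otimes X_k)B .$$
An unshifted TAME step is $\mathsf F(X)=TX^{k-1}/\|TX^{k-1}\|_F$.

### 2.2 The alignment model

A *standard tensor* is $\Pi G$, where $G$ has independent $N(0,1)$ entries. Let $A$ and $Z$ be independent standard tensors, and let $Q$ be any orthogonal matrix. We observe $A$ and
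$$B=\rho\,(Q^{\mathsf T})^{\otimes k}A+\sqrt{1-\rho^2}\,Z .$$
For even $k$ the sign of $Q$ is not identifiable. For $0<\rho\le1$ we write
$$v=\frac{Q}{\sqrt n},\qquad \lambda=\frac{\rho n^{k/2}}{k!},\qquad \delta=\frac1{\rho n^{(k-2)/2}}+\frac1n,\qquad D=\rho^{-4/(k-2)} .$$
Running times count real arithmetic operations and Gaussian samples. A symmetric eigendecomposition costs a polynomial in the size of the matrix.

### 2.3 Existing Gaussian lemmas in our notation

For a random matrix or vector $\xi$, put $[\![\xi]\!]=(\mathbb E\|\xi\|^p)^{1/p}$ with $p=\lceil\log n\rceil$. Then $\|\xi\|\le e[\![\xi]\!]$ with probability at least $1-1/n$. For a family of matrices $L=(L_i)$, put
$$\sigma(L)^2=\max\Big\{\Big\|\sum_iL_iL_i^{\mathsf T}\Big\|,\ \Big\|\sum_iL_i^{\mathsf T}L_i\Big\|\Big\}.$$
So $\sigma(L)$ is the larger of the norms of the block row and the block column formed by the $L_i$.

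**Lemma 2.1** ([8, 21]). *Let $G_i$ be independent $m\times m$ matrices of independent $N(0,1)$ entries, and let $L_i$ be fixed $d\times d$ matrices. Then*
$$\Big[\!\!\Big[\sum_iG_i\otimes L_i\Big]\!\!\Big]\le C\big(\sqrt m+\sqrt{\log(dn)}\big)\sigma(L).$$

To see this form, call the sum $Y$ and expand $\mathbb E\operatorname{tr}(YY^{\mathsf T})^r$ over pairings. The Gaussian factors are nonnegative and add up to $\mathbb E\operatorname{tr}(G_1G_1^{\mathsf T})^r$. Each factor involving $L$ is at most $d\sigma(L)^{2r}$ in absolute value [2]. Now take $r=\lceil\log(dmn)\rceil$. The case $m=1$ is the matrix Khintchine inequality.

Let $\Phi$ be multilinear and let $U_1,\dots,U_d$ be centered and jointly Gaussian. Wick's formula writes $\Phi(U_1,\dots,U_d)$ as a sum over partial pairings of the arguments. Each pair is replaced by its covariance, and the other arguments form a Wick product $:\!\cdots\!:$.

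**Lemma 2.2** (Gaussian decoupling; see [5]). *Suppose each $U_t$ is distributed as $\beta_t\ge0$ times a standard tensor. Then*
$$[\![\,:\!\Phi(U_1,\dots,U_d)\!:\,]\!]\le d^{d/2}\beta_1\cdots\beta_d\,[\![\Phi(G_1,\dots,G_d)]\!],$$
*where the $G_t$ are independent and have independent $N(0,1)$ entries.*

Indeed, write the tuple $U$ as $d^{-1/2}\sum_tU^{(t)}$ with independent copies $U^{(t)}$. The conditional expectation of $\Phi(U^{(1)}_1,\dots,U^{(d)}_d)$ given $U$ is $d^{-d/2}:\!\Phi(U)\!:$. Also $\Pi G=\mathbb E[G\mid\Pi G]$. Jensen's inequality applies to both identities.

## 3. The dominant eigenvector of a correlated Kronecker product

### 3.1 The Kronecker product is a spiked tensor

**Lemma 3.1.** *Let $0\le\rho\le1$. With probability at least $1-e^{-cn}$, both $\|A\|$ and $\|B\|$ lie in $[c\sqrt n,C\sqrt n]$, and*
$$T(X_1,\dots,X_k)=\lambda\prod_t\langle X_t,v\rangle+H(X_1,\dots,X_k),\qquad \|H\|\le Cn+\rho n^{(k-2)/2}.$$

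*Proof.* Rotating $B$, we may assume $Q=I$. The upper bound on $\|A\|$ follows from a net, and the lower bound from the norm of the vector $Ae_1^{k-1}$. The same holds for $B$.

The mean of $T(X_1,\dots,X_k)$ is $\rho\operatorname{tr}(\Pi(X_1\otimes\cdots\otimes X_k))$. This is $\rho$ times an average over permutations of products of traces, one trace for each cycle. The identity gives the spike. For unit $X_t$, a fixed point contributes at most $\sqrt n$ and a longer cycle at most $1$. So the other permutations contribute at most $\rho n^{(k-2)/2}$.

Put $\xi(M)=A^{\mathsf T}MB-\rho\operatorname{tr}(\Pi M)$. It remains to show that $|\xi(X_1\otimes\cdots\otimes X_k)|\le Cn$ for all unit $X_t$. The Hanson–Wright inequality [25] gives, for fixed $M$,
$$\mathbb P\{|\xi(M)|>C(\sqrt y\,\|M\|_F+y\|M\|)\}\le2e^{-y}.\tag{3.1}$$

Raise each singular value of $X_t$ to the least power of two that is at least both that value and $n^{-1/2}$. This gives a nonincreasing sequence $s^t$ with $\|s^t\|_2^2\le8$. There are $e^{O(\log^2n)}$ possible sequences. The matrix $X_t$ is a convex combination of matrices $U_t\operatorname{diag}(s^t)V_t^{\mathsf T}$ with orthogonal $U_t,V_t$. We may therefore fix $s^1,\dots,s^k$, bound the supremum over the $U_t,V_t$, and take a union bound.

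The singular triples of the Kronecker product are indexed by $(j_1,\dots,j_k)$. Split them into $k$ classes by the first position of the largest index. The classes are treated alike, so consider the class in which $j_1$ is largest. Sort the tuples $(j_2,\dots,j_k)$ by decreasing weight $s^2_{j_2}\cdots s^k_{j_k}$. Let $w_r$ be the weight of the $r$th tuple, so that $\sum w_r^2\le C$.

First take the terms with $r\le j_1$. For fixed $r$, the sum over $j_1$ is a matrix of norm at most $s^1_r$. These terms therefore contribute at most
$$\sum_{r\le n}w_rs_r^1\|A\|\|B\|\le Cn$$
to $A^{\mathsf T}MB$. Their contribution to the trace is at most their nuclear norm, which is at most $\sum_{r\le n}w_r\sum_js^1_j\le Cn$.

Next take the terms with $r>j_1$ and $2^b\le j_1<2^{b+1}$, and call their sum $M_b$. Then $\|M_b\|_F\le C$ and $\|M_b\|\le s^1_{2^b}w_{2^b}$. The matrix $M_b$ is multilinear in the $2k$ matrices formed by the first $\min(2^{b+1},n)$ columns of the $U_t,V_t$. Both norm bounds persist when these are arbitrary contractions. Take a $1/(4k)$-net of the contractions in operator norm for each argument. There are $e^{O(n2^b)}$ choices, and the supremum is at most twice the maximum over them. By (3.1), except with probability $e^{-n2^b}$,
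$$\sup|\xi(M_b)|\le C\big(\sqrt{n2^b}+n2^bs^1_{2^b}w_{2^b}\big).$$
Sum over $2^b\le n$. Monotonicity gives $\sum_b2^bs^1_{2^b}w_{2^b}\le2\sum_rs^1_rw_r\le C$, so the total is at most $Cn$. ∎

### 3.2 Dominant Z-eigenpairs

On the event of Lemma 3.1 we have $\|H\|\le C\delta\lambda$. The standard analysis of a power step [19] now applies. If $X$ is a unit matrix with $|\langle X,v\rangle|\ge m$, then $TX^{k-1}$ is within $C\delta\lambda$ of $\lambda\langle X,v\rangle^{k-1}v$. Hence, when $\delta\le cm^{k-1}$,
$$\min_\pm\|\mathsf F(X)\pm v\|_F\le C\delta/m^{k-1}.\tag{3.2}$$
Also, for small $\delta$,
$$|TX^k|\ge\lambda/2\quad\Longrightarrow\quad|\langle X,v\rangle|^k\ge1/4.\tag{3.3}$$

**Theorem 3.2.** *In the model of §2.2, with probability at least $1-e^{-cn}$,*
$$c\,(1+\rho n^{(k-2)/2})\le\frac{\|B\otimes A\|}{\|A\|\,\|B\|}\le C\,(1+\rho n^{(k-2)/2}).$$
*If moreover $\rho\ge Cn^{-(k-2)/2}$, then every dominant Z-eigenvector $X$ of $B\otimes A$ satisfies $\min_\pm\|X\pm Q/\sqrt n\|_F\le C\delta$.*

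*Proof.* Rank-one matrices show that the ratio is at least $1$. Lemma 3.1 gives $|\|T\|-\lambda|\le\|H\|$, and the first claim follows. In the second case a dominant eigenvector satisfies the hypothesis of (3.3), and $\mathsf F(X)=\pm X$. Apply (3.2). ∎

**Observations.** By (3.2), one TAME step finishes the job from any start with a fixed correlation with $v$, provided that $\delta$ is small enough. The computational problem is to find such a start.

## 4. Alignment at every correlation via Kronecker structure

**Theorem 4.1.** *Fix $k\ge3$. In the model of §2.2, suppose that $\rho$ is known and $\rho\ge Cn^{-(k-2)/2}$. For every orthogonal $Q$, with probability $1-O(1/n)$, Algorithm 1 returns a matrix $\widehat X$ with*
$$\min_\pm\|\widehat X\pm Q/\sqrt n\|_F\le C\delta .$$
*Its running time is $\exp(O(D\log^2n))$. If $D\le cn/\log n$, its running time is $n^{O(D)}$.*

### 4.1 The lifted space

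A *site* is a copy of $\mathbb R^n\otimes\mathbb R^n$. We call its two factors the $B$-leg and the $A$-leg. The matrix $v$ is a unit vector in one site. We work with $\ell\le n^2$ sites, and a matrix on some of the legs acts as the identity on the others.

Let $S_\ell$ be the average of the $\ell!$ permutations of the sites. Permuting only the $A$-legs gives another representation of the symmetric group. Let $R_\ell$ project onto its isotypic components whose Young diagrams have first row at most $20n$. The projections $S_\ell$ and $R_\ell$ commute, and we set
$$P_\ell=S_\ell R_\ell .$$
For $\ell\le20n$ this is just $S_\ell$. For larger $\ell$, the factor $R_\ell$ removes the powers of rank-one matrices.

We use two facts about the symmetric group [20]. Restricting an irreducible representation removes a box from its diagram. The eigenvalues of a Jucys–Murphy element, such as $J=\sum_{b\ge2}(1\,b)$, are contents of boxes, and so are less than the length of the first row. The joint eigenspaces of the Jucys–Murphy elements also give $R_\ell$ in time $n^{O(\ell)}$.

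**Lemma 4.2.** *Let $\ell\le n^2$.*

*(a) $P_\ell\preceq P_{\ell'}$, where $P_{\ell'}$ acts on any $\ell'\le\ell$ of the sites.*

*(b) Let $E_e$ range over the matrix units on the $B$-legs of $j\le\ell/2$ sites. Let $L$ act on any other legs, possibly including legs outside the $\ell$ sites. Then*
$$\sum_e(E_e\otimes L)P_\ell(E_e\otimes L)^{\mathsf T}\preceq(42n/\ell)^j\,I\otimes LL^{\mathsf T}.$$

*(c) $\|v^{\otimes\ell}-P_\ell v^{\otimes\ell}\|^2\le e^{-n}$ for every orthogonal $Q$.*

*Proof.* Part (a) follows from the restriction rule.

For (b), let $\operatorname{tr}_1$ be the partial trace over the $B$-leg of site 1. We have $S_\ell=\ell^{-1}(I+\sum_{b\ge2}(1\,b))S_{\ell-1}$, where $S_{\ell-1}$ acts on sites $2,\dots,\ell$. The partial trace of a swap of $B$-legs is the identity. Thus
$$\operatorname{tr}_1P_\ell=\ell^{-1}(n+J)S_{\ell-1}R_\ell\preceq(21n/\ell)P_{\ell-1}.$$
Here $J$ acts on the $A$-legs, and the three factors commute. Iterating, the partial trace of $P_\ell$ over $j$ of the $B$-legs has norm at most $(42n/\ell)^j$. If $Y$ denotes this partial trace, the sum in (b) equals $I\otimes LYL^{\mathsf T}$.

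For (c), the vector $v^{\otimes\ell}$ is symmetric, and $\|R_\ell v^{\otimes\ell}\|^2=n^{-\ell}\operatorname{tr}R_\ell$, with the trace taken on the $A$-legs. By Schur–Weyl duality and the RSK correspondence [23], this is the probability that a uniform word in $[n]^\ell$ has no weakly increasing subsequence longer than $m=20n$. The complementary probability is at most
$$\binom\ell m\binom{n+m-1}{m}n^{-m}\le\Big(\frac{4e\ell}{mn}\Big)^m\le(e/5)^{20n}\le e^{-n}.\qquad∎$$

### 4.2 The algorithm

Put $a=\lfloor k/2\rfloor$. We first form a symmetric matrix $M$ on $q$ sites.

**Even order.** Unfold $A$ and $B$ as $n^a\times n^a$ matrices. Set $q=a$ and $M=B\otimes A$, where $B$ acts on the $B$-legs and $A$ on the $A$-legs. Put $\mu=\rho n^{k/2}$.

**Odd order.** Regard a tensor $U$ as a list of slices $U_1,\dots,U_n$ of size $n^a\times n^a$. Draw independent standard tensors $W,W'$, and put $A^\pm=(A\pm W)/\sqrt2$ and $B^\pm=(B\pm W')/\sqrt2$. Set $q=2a$ and
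$$K=\sum_jA^+_j\otimes A^-_j,\qquad L_i=B^-_i\otimes K,\qquad M=\sum_iB^+_i\otimes L_i .$$
Slices marked $+$ act on sites $1,\dots,a$, and slices marked $-$ act on sites $a+1,\dots,2a$. Put $\mu=\rho^2n^k$.

**The level.** Let $C_1,C_2$ be large constants, chosen in Proposition 4.6. We use the first of the following cases that applies.

- *Case I:* $\lceil C_1D\rceil\le n/\log n$. Take $\ell=\lceil C_1D\rceil$.
- *Case II:* $D\le n^2/(C_1\log n)^2$. Take $\ell=\lceil C_1D\log n\rceil$.
- *Case III:* all other $D$. Here we use exhaustive search.

**Truncation.** Write $P=P_\ell$, and let $P'$ be $P_{\ell-a}$ on sites $a+1,\dots,\ell$. For odd $k$ in Case II, define
$$V=P\Big(\sum_i(P'L_iP')^2\Big)P,\qquad \tau=C_2\,n^{3a+1}(n\ell^{-a}+\rho^2).$$
Let $P^\circ$ project onto the eigenvectors of $V$ in the range of $P$ whose eigenvalues are at most $\tau$. This is an analogue of deleting rows of high degree from a Kikuchi matrix [7]. In all other situations put $P^\circ=P$.

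> **Algorithm 1** (TAME with a lifted start)
>
> **Require:** tensors $A,B$ and the correlation $\rho$.
>
> 1. In Cases I and II, compute a unit eigenvector $\psi$ for the largest eigenvalue of $P^\circ MP^\circ$. For $t=1,\dots,q$, let $\Theta_t$ be the partial trace of $\psi\psi^{\mathsf T}$ that keeps the $B$-leg of site 1 and the $A$-leg of site $t$. The *candidates* are the members of orthonormal eigenbases of the $\Theta_t$.
> 2. In Case III, the candidates are the normalized nonzero integer $n\times n$ matrices of Frobenius norm at most $2n$.
> 3. Apply $\mathsf F$ to each candidate on which it is defined. Among the results, choose $X$ with the largest $|TX^k|$.
> 4. Return $\widehat X=\mathsf F(X)$.

Rotating all $B$-legs commutes with $P$ and $P'$. We may therefore assume $Q=I$ when analyzing step 1.

### 4.3 The signal

For a permutation $\pi$ of $[q]$, let $s_\pi$ be the unit vector that places a copy of $v$ on the $B$-leg of site $t$ and the $A$-leg of site $\pi(t)$, for every $t$. Then $s_{\rm id}=v^{\otimes q}$ and $\langle s_\pi,s_{\rm id}\rangle\ge0$.

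**Lemma 4.3.** *We have $\|\mathbb EM-\mu\Sigma\|\le\mu/n$, where $\Sigma=\sum_{\pi,\pi'}c_{\pi\pi'}s_\pi s_{\pi'}^{\mathsf T}$. The coefficients are nonnegative, their sum is at most $1$, and $c_{\rm id,id}\ge c_0:=1/(4\,k!^2)$.*

*Proof.* A *diagram* is a 0/1 matrix that forces indices to agree along a perfect matching of its input and output legs. Suppose there are equally many inputs and outputs, and $j$ pairs lie among the inputs. Then $j$ pairs lie among the outputs, and the norm is $n^j$.

For even $k$, the matrix $\mathbb EM$ is $\rho$ times the average of the $k!$ diagrams that match $B$-legs to $A$-legs. Those with $j=q$ equal $n^{k/2}s_\pi s_{\pi'}^{\mathsf T}$. The others have norm at most $n^{k/2-1}$.

For odd $k$, the tensors $A^+,A^-$ are independent, as are $B^+,B^-$. Each $B^\pm$ has covariance $(\rho/2)\Pi$ with each $A^\pm$. So $\mathbb EM$ is a sum of $2\,k!^2$ terms, each with weight $c_0\rho^2$. Each term is a diagram, multiplied by $n$ if the two summed indices close up into a loop. A term with a loop matches $B$-legs to $A$-legs. If it also has $j=q$, it equals $n^ks_\pi s_{\pi'}^{\mathsf T}$. Every other term has norm at most $n^{k-1}$.

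In both cases the identity permutations give $s_{\rm id}s_{\rm id}^{\mathsf T}$. ∎

### 4.4 The noise

Throughout this subsection $4k\le\ell\le n^2$. Put $\gamma=1$ if $\ell\le n/\log n$, and $\gamma=\sqrt{\log n}$ otherwise.

**Lemma 4.4.** *Let $G_i$ be independent matrices of independent $N(0,1)$ entries on the $B$-legs of $a$ fixed sites. Let $N_i$ be fixed matrices on the other legs. Then*
$$\Big[\!\!\Big[P\Big(\sum_iG_i\otimes N_i\Big)P\Big]\!\!\Big]\le C\gamma\,n^{a/2}\ell^{-(a-1)/2}\sigma(N).$$

*Proof.* The entries of the $G_i$ have coefficients $P(E_e\otimes N_i)P$. By Lemma 4.2(b), applied to $N_i$ and $N_i^{\mathsf T}$, this family has $\sigma\le(Cn/\ell)^{a/2}\sigma(N)$. Lemma 2.1 with $m=1$ and $d=n^{2\ell}$ gives the claim with $\gamma=\sqrt{\log n}$.

Now let $\ell\le n/\log n$, and suppose that site 1 is among the $a$ sites. Replace $P$ by $P_{\ell-1}$ on the other sites. By Lemma 4.2(a), the norm does not decrease. The new matrix is
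$$\sum_{i,e}G_{i,e}\otimes P_{\ell-1}(E_e\otimes N_i)P_{\ell-1}.$$
Here the $G_{i,e}$ are independent $n\times n$ Gaussian matrices on the $B$-leg of site 1, and $E_e$ ranges over the matrix units on the other $a-1$ legs. The coefficients have $\sigma\le(Cn/\ell)^{(a-1)/2}\sigma(N)$. Apply Lemma 2.1 with $m=n$, noting that $\ell\log n\le n$. ∎

For even $k$, we have $M-\mathbb EM=\;:\!B\otimes A\!:$. A Gaussian $n^a\times n^a$ matrix $G$ has $[\![G]\!]\le Cn^{a/2}$. Lemmas 2.2 and 4.4 give
$$[\![P(M-\mathbb EM)P]\!]\le C\gamma\,n^{k/2}\ell^{-(k-2)/4}.\tag{4.1}$$

For odd $k$, write $M(U)=\sum_iU_i\otimes L_i$, so that $M=M(B^+)$.

**Lemma 4.5.** *Let $k$ be odd. Let $U$ be jointly Gaussian with $B^-,A^+,A^-$, and let it have the same covariances with them as $B^+$ has. Suppose $U$ is distributed as $\beta\le1$ times a standard tensor. With $\ell_0=\min(\ell,\lfloor n/\log n\rfloor)$,*
$$[\![P(M(U)-\mathbb EM)P]\!]\le Cn^k\big(\beta\,\ell_0^{-(k-2)/2}+\gamma\rho\,n^{-1/2}\ell^{-(a-1)/2}\big).$$

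*Proof.* By Wick's formula, $M(U)-\mathbb EM$ consists of one Wick product of degree four and four of degree two.

*Degree four.* By Lemma 4.2(a) we may assume $\ell=\ell_0$. By Lemma 2.2, at the cost of a factor $C\beta$, it suffices to bound
$$P\Big(\sum_iG_i\otimes G'_i\otimes K'\Big)P,\qquad K'=\sum_jG''_j\otimes G'''_j ,$$
where the four tensors are independent and have independent entries. The block row and block column of the slices of such a tensor have $[\![\cdot]\!]\le Cn^{(a+1)/2}$. Lemma 2.1 with $m=n^a$ therefore gives
$$[\![K']\!]\le Cn^{k/2}.\tag{4.2}$$

Since $P=PP'$ and $P'$ commutes with $G_i$, we may replace $G'_i\otimes K'$ by $N_i=P'(G'_i\otimes K')P'$. The block column of the $N_i$ is
$$\sum_eg_e\otimes P'(E_e\otimes K')P',$$
with independent standard Gaussian vectors $g_e\in\mathbb R^n$. Regard each $g_e$ as a column of an $n\times n$ Gaussian matrix, and condition on $K'$. Lemmas 2.1 and 4.2(b) bound this block column by $C\sqrt n\,(n/\ell)^{a/2}\|K'\|$. The same holds for the block row. Lemma 4.4, applied conditionally on $N$, now gives the bound
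$$Cn^{a/2}\ell^{-(a-1)/2}\cdot\sqrt n\,(n/\ell)^{a/2}\cdot n^{k/2}=Cn^k\ell^{-(k-2)/2}.$$

*Degree two.* Pairing $B^-$ with $A^\pm$ replaces $L_i$ by
$$L_i^\pm=\sum_j\Gamma_{ij}\otimes A^\mp_j,\qquad\Gamma_{ij}=\mathbb E[B^-_i\otimes A^\pm_j].$$
The block matrix $(\Gamma_{ij})$ is $\rho/2$ times an average of diagrams with $2a+1$ inputs and $2a+1$ outputs. Its norm is therefore at most $\rho n^a$. The same holds for $(\Gamma_{ji})$. Multiplying by the block column or block row of $A^\mp$, we get
$$[\![\sigma(L^\pm)]\!]\le C\rho\,n^{(3a+1)/2}.\tag{4.3}$$
This remains true when $A^\mp$ is replaced by a tensor with independent entries. Lemmas 2.2 and 4.4 bound the corresponding Wick product by
$$C\gamma\,n^{a/2}\ell^{-(a-1)/2}\rho\,n^{(3a+1)/2}=C\gamma\rho\,n^{k-1/2}\ell^{-(a-1)/2}.$$
The two terms that pair $U$ with $A^\pm$ are the same, with the two groups of sites exchanged. ∎

The first term in Lemma 4.5 stops improving at $\ell=n/\log n$. The truncation carries the argument past that level.

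**Proposition 4.6.** *Let $\varepsilon=c_0/10$. There are $C_1,C_2$ such that in Cases I and II, with probability $1-O(1/n)$,*
$$\|v^{\otimes\ell}-P^\circ v^{\otimes\ell}\|\le\varepsilon,\qquad\|P^\circ(M-\mathbb EM)P^\circ\|\le\varepsilon\mu .$$

*Proof.* When $P^\circ=P$, the first claim is Lemma 4.2(c). For even $k$, the right side of (4.1) is $C\gamma(D/\ell)^{(k-2)/4}\mu\le CC_1^{-1/2}\mu$, which proves the second claim.

For odd $k$, define
$$\eta_1=\gamma\rho^{-2}\ell^{-(k-2)/2}=\gamma(D/\ell)^{(k-2)/2},$$
$$\eta_2=\gamma\rho^{-1}n^{-1/2}\ell^{-(a-1)/2}=\gamma(D/\ell)^{(k-2)/4}(\ell/n^2)^{1/4}\le\gamma(D/n^2)^{1/4}.$$
Both are at most $C_1^{-1/4}$ in Cases I and II. In Case I, Lemma 4.5 with $U=B^+$ gives the bound $C(\eta_1+\eta_2)\mu$, as required. It remains to treat odd $k$ in Case II.

*The truncation keeps the signal.* Let $u=Pv^{\otimes\ell}$. Then $u^{\mathsf T}Vu=\sum_i\|P'L_iu\|^2$, and Wick's formula gives $L_i=\;:\!L_i\!:+\,L_i^++L_i^-$. The last two terms are controlled by (4.3).

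By Lemma 2.2, the first term may be replaced by $G_i\otimes K'$. Given $K'$, the $n$ vectors $P'(G_i\otimes K')u$ are independent centered Gaussian vectors. By Lemma 4.2(b), each has mean squared norm at most $s^2=(Cn/\ell)^a\|K'\|^2$. Their concatenation thus has covariance of norm at most $s^2$. By Gaussian concentration, its conditional $L^p$ norm is at most $(\sqrt n+C\sqrt p)s$. With (4.2), this gives
$$[\![(u^{\mathsf T}Vu)^{1/2}]\!]\le C(\tau/C_2)^{1/2}.$$
Since $\|u-P^\circ u\|^2\le u^{\mathsf T}Vu/\tau$, the first claim holds for a large $C_2$ that does not depend on $C_1$. Fix this $C_2$.

*The truncation controls the noise.* Write $B^+=U+Z^\circ$, where $U=\mathbb E[B^+\mid B^-,A^+,A^-]$. The tensor $U$ satisfies the hypotheses of Lemma 4.5, and Gaussian regression gives $\beta^2=\rho^2/(2-\rho^2)\le\rho^2$. Therefore
$$[\![P(M(U)-\mathbb EM)P]\!]\le C(\eta_3+\eta_2)\mu,\qquad \eta_3=\Big(\frac{D\log^2n}{n^2}\Big)^{(k-2)/4}\le C_1^{-1/2}.$$

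The tensor $Z^\circ$ is a standard tensor times a scalar of size at most one. It is independent of $P^\circ$ and of the $L_i$. Condition on these, and use Jensen's inequality to replace $Z^\circ$ by a tensor with independent entries. Those entries have coefficients $P^\circ(E_e\otimes P'L_iP')P^\circ$. Each $L_i$ is symmetric and $P^\circ\preceq P$. So Lemma 4.2(b) shows that this family has
$$\sigma^2\le(Cn/\ell)^a\|P^\circ VP^\circ\|\le(Cn/\ell)^a\tau .$$
Lemma 2.1 with $m=1$ gives
$$[\![P^\circ M(Z^\circ)P^\circ]\!]\le C\sqrt{\ell\log n}\,(n/\ell)^{a/2}\sqrt\tau\le C\sqrt{C_2}\,(\eta_1+\eta_2)\mu .$$
Add the two bounds and take $C_1$ large. ∎

### 4.5 Rounding and refinement

*Proof of Theorem 4.1.* We first show that some candidate $X$ has $\langle X,v\rangle^2\ge c_0/2$.

In Cases I and II, work on the event of Proposition 4.6. The quadratic form of $\Sigma$ at $v^{\otimes\ell}$ is at least $c_0$, and $\|\Sigma\|\le1$. Testing with $P^\circ v^{\otimes\ell}$ shows that the largest eigenvalue of $P^\circ MP^\circ$ is at least $(c_0-3\varepsilon-1/n)\mu>0$. Hence $\psi$ lies in the range of $P^\circ$, and
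$$\psi^{\mathsf T}\Sigma\psi\ge c_0-4\varepsilon-2/n\ge c_0/2 .$$
By Cauchy–Schwarz, some $\pi$ has $\|(s_\pi^{\mathsf T}\otimes I)\psi\|^2\ge c_0/2$. The vector $s_\pi$ has a factor $v$ on the two legs kept by $\Theta_{\pi(1)}$, so $v^{\mathsf T}\Theta_{\pi(1)}v\ge c_0/2$. This matrix is positive semidefinite with trace one. One of its eigenvectors is therefore the required candidate.

In Case III, round the entries of $nv$ to the nearest integers. The error has Frobenius norm at most $n/2$. After normalization, this candidate has $\langle X,v\rangle^2\ge3/4$.

Now work also on the event of Lemma 3.1. The assumption on $\rho$ makes $\delta$ as small a constant as we need. By (3.2), one step takes the good candidate to within $C\delta$ of $\pm v$. Its value $|TX^k|$ is then at least $\lambda/2$. So the matrix chosen in step 3 satisfies the hypothesis of (3.3), and (3.2) gives the stated error.

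In Cases I and II the matrices have size $n^{2\ell}$, and $\ell!\le n^{2\ell}$. The time is $n^{O(\ell)}$. This is $n^{O(D)}$ in Case I and $\exp(O(D\log^2n))$ in Case II. In Case III there are $e^{O(n^2)}$ candidates, and $n^2=O(D\log^2n)$. ∎

## 5. Lower bounds

In this section $Q$ is uniform on the orthogonal group. Let $\mathbb P_1$ be the resulting law of $(A,B)$, and let $\mathbb P_0$ be the law of two independent standard tensors.

### 5.1 The statistical threshold

**Theorem 5.1.** *Every estimator $\widehat X(A,B)$ of unit Frobenius norm satisfies*
$$\mathbb E\langle\widehat X,v\rangle^2\le C(\rho^2n^{k-2}+n^{-2}).$$

*Proof.* We may assume $\rho^2\le1/2$. For fixed $Q$, the relative entropy of the law of $(A,B)$ with respect to $\mathbb P_0$ is $-\tfrac12\dim(\mathcal S)\log(1-\rho^2)\le\rho^2n^k$. This bounds the mutual information between $Q$ and $(A,B)$.

Concentration on each component of the orthogonal group [17] gives $\mathbb E\exp(cn^2\langle X,v\rangle^2)\le2$ for every fixed unit $X$. The variational formula for relative entropy then gives $cn^2\,\mathbb E\langle\widehat X,v\rangle^2\le\rho^2n^k+\log2$. ∎

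### 5.2 Low-degree polynomials

The next argument adapts the counting method for correlated graphs [16] to the orthogonal invariants studied by Kunisky, Moore, and Wein [13].

**Theorem 5.2.** *Let $1\le d\le cD$. Let $f$ be a polynomial of degree at most $d$ in $B$, whose coefficients are arbitrary square-integrable functions of $A$. Then*
$$|\mathbb E_1f-\mathbb E_0f|\le C(d/D)^{(k-2)/4}\sqrt{\operatorname{Var}_0f}.$$

*Proof.* If $g$ is a Hermite polynomial of degree $t$ on $\mathcal S$, then $\mathbb E[g(B)\mid A,Q]=\rho^tg((Q^{\mathsf T})^{\otimes k}A)$. Averaging over $Q$ projects $g$ onto the rotation-invariant polynomials. Let $\phi$ run over orthonormal bases of the invariants in the Hermite spaces of degrees $0,\dots,d$. Then
$$\mathbb E_1f=\mathbb E_0\Big[f\sum_\phi\rho^{\deg\phi}\phi(A)\phi(B)\Big].$$
If $m_t$ is the dimension of the invariants of degree $t$, Cauchy–Schwarz gives
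$$|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0f\,\sum_{t=1}^d\rho^{2t}m_t .$$

The Hermite space of degree $t$ is isomorphic to $\operatorname{Sym}^t(\mathcal S)$ as a representation. Its invariants are spanned by complete contractions [27]. So $m_t$ is at most the number of unlabeled $k$-regular multigraphs on $t$ vertices, with loops allowed.

A connected one is determined by a rooted plane spanning tree and a pairing of the remaining $(k-2)t+2$ half-edges. For $t\le d$, there are at most
$$4^t(kt)^{(k-2)t/2+1}\le(Cd^{(k-2)/2})^t$$
choices. Listing the sizes of the components of a general graph costs another factor of at most $2^t$. Thus $\rho^{2t}m_t\le(C(d/D)^{(k-2)/2})^t$. Sum the geometric series. ∎

**Observations.** Above the threshold, recovery yields a test: compare $|T\widehat X^k|$ with the bound $Cn$ that Lemma 3.1 gives under $\mathbb P_0$. The low-degree heuristic [14] associates degree $d$ with time $\exp(\widetilde O(d))$. Theorem 5.2 is therefore evidence that the exponent $4/(k-2)$ in Theorem 4.1 cannot be lowered. It is not a lower bound against all algorithms.

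## 6. Discussion

In the Gaussian model, the relaxation behind TAME recovers the rotation at the smallest possible order of correlation. Its maximizer is then close to a multiple of an orthogonal matrix. The rank-one maximizers found in [4] are a consequence of nonnegativity. This suggests centering motif tensors before forming their product, although our theorems do not cover sparse motif tensors. Algorithm 1 is a complexity result, and we have not tested it numerically.

Theorem 4.1 allows $Q$ to be a permutation, but the lower bounds of §5 concern uniformly random rotations. Knowing that $Q$ is a permutation gives extra information that we do not use. We have also not treated separate rotations in each mode.

Two questions remain within our model. One is whether the time $n^{O(D)}$ holds for $D$ beyond $n/\log n$. The other concerns decoupling itself. Theorem 3.2 shows that the dominant eigenvalue decouples up to a constant factor below the threshold. Does the ratio tend to one there, as it does exactly for nonnegative tensors and for matrices [24, 28]?
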